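# MINIMAX RATES FOR DENSITIES OF LOW INTERACTION ORDER

Claude

*Autonomous unpublished manuscript*

A density on $[0,1]^d$ has interaction order $r$ if it is a sum of functions of $r$ coordinates each. When every coordinate is expanded in a fixed finite basis, the minimax risk under the squared $L_1$ and $L_2$ losses is shown to be
$$\min\Big\{1,\ \frac{d^r}{n},\ \Big(\frac{d^{\lfloor r/2\rfloor}}{n}\Big)^{1/2}+n^{-1/(r+1)}\Big\}$$
up to a power of $\log d$, for every $r\ge2$ and every sample size $n$. No sparsity, rank or sup-norm condition is imposed. The gain over the parameter count comes from nonnegativity alone. The proof determines, up to logarithmic factors, the metric entropy of the nonnegative polynomials of degree $r$ on the cube. An illustration is given for classes of analytic densities, over which a mixed strategy attains the rate without knowing the order.

*Key words and phrases.* Density estimation, interaction order, metric entropy, nonnegative polynomials, rates of convergence.

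**1. Introduction.** Limiting the order of interaction among the coordinates is a standard way to make a multivariate distribution estimable. Examples are the expansions of Bahadur (1961) for binary data and the spline models of Stone (1994) for log-densities. Yang [(2000), Section 4] considered densities that are themselves sums of $r$-variate functions, and showed by mixing strategies that the rate in $n$ is that of an $r$-dimensional problem even when $r$ is unknown. In that work $d$ is fixed and each summand is required to be positive.

The second requirement matters when $d$ is large. If the summands are nonnegative histograms, the density is a mixture of $O(d^r)$ known densities, and convex aggregation as in Juditsky and Nemirovski (2000) gives a squared $L_2$ risk of order $(\log d/n)^{1/2}$. With no sign constraint, as in regression over an $L_2$ ball, the risk is of order $\min(1,d^r/n)$. A density of interaction order $r$ lies between these cases, since the sum must be nonnegative but the summands need not be. We ask how much this one constraint is worth, jointly in $n$ and $d$. The answer has two intermediate regimes before the parametric rate takes over.

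The closest earlier results concern two special cases. For polynomials of degree $r$ on the cube that are bounded on *both* sides, Eskenazis and Ivanisvili (2022) obtained squared error of order $(\log d/n)^{1/(r+1)}$ from $n$ random function values. Eskenazis, Ivanisvili and Streck (2023) showed that their metric entropy at a fixed scale is of order $\log d$. For sums of squares, the coefficients form a positive semidefinite matrix of trace one, and the benefit of such a constraint is familiar from quantum tomography [Kalev, Kosut and Deutsch (2015), Koltchinskii and Xia (2015)]. Neither case covers ours. The densities here are not bounded uniformly in $d$, and nonnegative polynomials can be far more numerous than sums of squares [Blekherman (2006)]. Our result says that these two subclasses nevertheless account for the whole statistical difficulty.

We use the principle that a polynomial whose coefficient tensor has small matrix norms behaves like an independent Gaussian variable. It underlies the decompositions of Kane (2017) and De and Servedio (2014). The number of pieces in those decompositions grows too quickly with the accuracy to identify a rate, so a different argument is needed.

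1.1. *Some notation.* Let $X_1,\dots,X_n$ be i.i.d. with Lebesgue density $f$ on $[0,1]^d$. We say that $f$ has *interaction order* $r$ if it is a sum of square integrable functions, each depending on at most $r$ coordinates. Throughout,
$$r\ge2,\qquad s=\lfloor r/2\rfloor .$$

Let $\varphi_1,\dots,\varphi_b$ be orthonormal functions on $[0,1]$ with mean zero and $\|\varphi_l\|_\infty\le2b$. Let $\mathscr L_r$ be the span of the products of at most $r$ factors $\varphi_l(x_i)$ with distinct $i$, including the constant 1. Let $\Pi_b$ be the projection onto $\mathscr L_r$, and let $\mathscr F_r$ consist of all densities in $\mathscr L_r$. Cosines and Legendre polynomials are allowed. Step functions give contingency tables with $b+1$ levels per variable.

The losses are $\|f-\hat f\|_1^2$, $\|f-\hat f\|_2^2$ and the Kullback–Leibler (K-L) divergence $D(f\|\hat f)$. The minimax risk over a class $\mathscr F$ under a loss $l$ is written $R(\mathscr F;l;n)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $r$, and they may change from line to line.

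Section 2 gives the minimax rate, and Section 3 the entropy bound behind it. Section 4 treats adaptation for smooth classes. All proofs are in Section 5.

**2. The minimax rate.** Define
$$\psi_r(n,d)=\min\Big\{1,\ \frac{d^r}{n},\ \Big(\frac{d^s}{n}\Big)^{1/2}+n^{-1/(r+1)}\Big\}.$$

THEOREM 1. *Let $d\ge2r$ and $n\ge1$.*

1. *There is an estimator such that, for every density $f$ of interaction order $r$,*
$$E\|f-\hat f\|_2^2\le(Cb\log d)^C\big(\psi_r(n,d)+\|f-\Pi_bf\|_2^2\big).\tag{1}$$
2. *For every estimator there is an $f\in\mathscr F_r$ with $f\ge1/2$ and $E\|f-\hat f\|_1^2\ge c_{r,b}\,\psi_r(n,d)$, where $c_{r,b}>0$ depends only on $r$ and $b$.*

*Hence, for fixed $r$ and $b$, $R(\mathscr F_r;l;n)$ is of order $\psi_r(n,d)$ up to a power of $\log d$ under the squared $L_1$ and $L_2$ losses. The same holds under the K-L loss for $\{f\in\mathscr F_r:f\ge1/2\}$.*

The regimes are as follows.

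| Sample size | Order of $\psi_r$ |
|---|---|
| $n\le d^s$ | $1$ |
| $d^s\le n\le d^{s(r+1)/(r-1)}$ | $(d^s/n)^{1/2}$ |
| $d^{s(r+1)/(r-1)}\le n\le d^{r+1}$ | $n^{-1/(r+1)}$ |
| $n\ge d^{r+1}$ | $d^r/n$ |

REMARKS. (i) Up to logarithmic factors, the sample size needed for a small total variation error $\varepsilon$ is
$$\min\{d^r\varepsilon^{-2},\ d^s\varepsilon^{-4}+\varepsilon^{-2r-2}\}.$$

(ii) The third regime is absent for $r=2$. For $r=3$ it runs from $n=d^2$ to $n=d^4$, and the risk there is $n^{-1/4}$, with no polynomial dependence on the dimension.

(iii) We do not identify the logarithmic factors or the best dependence on $b$. The estimator searches over a net and is not computationally efficient.

**3. Metric entropy of nonnegative polynomials.** A polynomial is *multi-affine* if it is affine in each scalar variable. Its norm $\|F\|$ is the Euclidean norm of its coefficients, which equals its $L_2$ norm under independent random signs. Let $\mathscr P_r(N)$ be the set of multi-affine $F$ on $\mathbb R^N$ of degree at most $r$ with $F(0)=1$ and $F\ge0$ on $\{-1,1\}^N$. Such an $F$ is nonnegative on all of $[-1,1]^N$. Let $\mathscr H(\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $\mathscr P_r(N)$.

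THEOREM 2. *For $N\ge2r$ and $0<\varepsilon\le1$,*
$$\mathscr H(\varepsilon)\le(C\log N)^C\big(N^s\varepsilon^{-2}+\varepsilon^{-2r}\big).$$
*For $N^{-1/2}\le\varepsilon\le c$, one also has $\mathscr H(\varepsilon)\ge c(N^s\varepsilon^{-2}+\varepsilon^{-2r})$.*

With $k$ of order $\varepsilon^{-2}$, the first term is attained by averages of $k$ squares and the second by bounded polynomials in $k$ variables. At $\varepsilon=N^{-1/2}$ the entropy reaches the order $N^r$ of the number of coefficients.

The upper bound has three steps. We first integrate the polynomial against laws with prescribed moments, which places its coefficient tensors near subspaces that can be described with about $kN^s$ bits. We then show that, on the approximate intersection of these subspaces, at most one index of the tensor remains unrestricted. A Gaussian width bound, which uses nonnegativity a second time, disposes of that last index.

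**4. An illustration.** Take $\varphi_l(x)=\sqrt2\cos(\pi lx)$. For $\gamma,A_0>0$, let $\mathscr A_r(\gamma,A_0)$ consist of the densities $f\ge1/2$ of interaction order $r$ satisfying the analyticity condition
$$\|f-\Pi_bf\|_2\le A_0e^{-\gamma b}\quad\text{for all }b\ge1.$$

THEOREM 3. *There is a strategy, not depending on $r$, $\gamma$ or $A_0$, such that for $n\ge2$ and $2\le r\le d/2$,*
$$\sup_{f\in\mathscr A_r(\gamma,A_0)}ED(f\|\hat f)\le C'(\log nd)^C\,\psi_r(n,d),$$
*where $C'$ depends only on $r,\gamma,A_0$. The minimax K-L risk of the class is at least $c\,\psi_r(n,d)$.*

For classes of finite smoothness, $b$ has to grow polynomially in $n$. We do not claim that (1) is sharp in that case.

**5. Proof of the results.**

5.1. *Preliminaries.* Let $H=\mathbb R^N$ and $[r]=\{1,\dots,r\}$. The letter $L$ denotes any quantity of the form $(C\log N)^C$.

The positions of the indices of a tensor $u$ are called *slots*, and $\|u\|$ is its Euclidean norm. A set $A$ of slots turns $u$ into a matrix with rows indexed by $A$, whose operator norm is written $\|u\|_A$. Thus $\|u\|_A=\|u\|_{A^c}$ and $\|u\|_\emptyset=\|u\|$. Let $\tau(u)$ be the maximum of $\|u\|_A$ over nonempty proper $A$. An operator on some of the slots acts as the identity on the others, and $\operatorname{tr}_B$ is the partial trace over the slots in $B$.

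We use three known facts.

(F1) A polynomial $p$ of degree $j$ in independent standard Gaussians satisfies $\|p\|_q\le q^{j/2}\|p\|_2$ for $q\ge2$. Under random signs, $\|p\|_2\le e^j\|p\|_1$. See O'Donnell [(2014), Chapters 9 and 11].

(F2) Let $u(\xi)$ be obtained by inserting a standard Gaussian vector in a slot $i\notin A$. If the resulting matrix has size $n_1\times n_2$, then
$$P\big\{\|u(\xi)\|_A>t\max(\|u\|_A,\|u\|_{A\cup\{i\}})\big\}\le(n_1+n_2)e^{-t^2/2}.$$
This is Theorem 1.5 of Tropp (2012). Applying such bounds one slot at a time goes back to Haagerup and Pisier (1993).

(F3) For matrices $a_z,b_z$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_za_z\otimes b_z\Big\|_{\rm op}\le\Big\|\sum_za_za_z^T\Big\|_{\rm op}^{1/2}\Big\|\sum_zb_z^Tb_z\Big\|_{\rm op}^{1/2}.$$
The same holds with $a$ and $b$ exchanged.

Put $q_0=\lceil C_1\log N\rceil$ and $\Lambda=eq_0^{r/2}$, where $C_1$ is a large constant. Call $(T,g)$ a *dominated pair* if the following hold:

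- $T\in H^{\otimes r}$, and $g$ is a multi-affine polynomial in $x=(x^1,\dots,x^r)\in H^r$;
- $g$ has degree at most $2s$, is even in each block $x^i$, and $g(0)=1$;
- $|T(x^1,\dots,x^r)|\le g(x)$ whenever $\|x\|_\infty\le\Lambda$.

By (F1), $\|T\|\le\|g\|\le e^r$. Call a random vector $Z\in H^r$ *tame* if each scalar coordinate has $L_q$ norm at most $q^{r/2}$ for all $q\ge2$.

LEMMA 1. *If $Z$ is tame, then $E\sup(|T(Z)|-g(Z))_+\le1$, where the supremum is over all dominated pairs.*

PROOF. The supremum vanishes unless $\|Z\|_\infty>\Lambda$. In that case it is at most
$$CN^{r/2}\|Z\|_\infty^r\le CN^{r/2}\Lambda^{r-q_0}\sum_i|Z_i|^{q_0}.$$
The expectation is therefore at most $CN^{r/2+1}\Lambda^re^{-q_0}$, which is below 1 for large $C_1$. □

5.2. *Laws with prescribed moments.*

LEMMA 2. *If $(T,g)$ is dominated and $M$ is a tensor of order $2s$ on $\mathbb R^{rN}$, then $|\langle\nabla^{2s}g,M\rangle|\le C\tau(M)$.*

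PROOF. Suppose two tensors $u,u'$ are contracted along at least one slot and each keeps a free slot. We claim that the result $w$ satisfies
$$\tau(w)\le\tau(u)\tau(u').\tag{2}$$
Any proper division of the slots of $w$ puts some free slot of $u$ and some free slot of $u'$ on opposite sides. Say the former is a row slot. By (F3), the matrix norm is at most $\|u\|_A\|u'\|_{A'}$, where $A$ consists of the free row slots of $u$ and $A'$ of the free column slots of $u'$. Both sets are nonempty and proper, which gives (2).

We now compute with formal power series in $t\in\mathbb R^{rN}$, modulo the squares $t_i^2$ and the terms of degree above $2s$. These terms annihilate $g$ when $t$ is replaced by $\nabla$. Say that $P(t)$ has *size* $\delta$ if it can be written as $\sum_{j=2}^{2s}u_j(t,\dots,t)$ with every $\tau(u_j)\le\delta$.

Let $u$ have order $j\in[2,2s]$ and $\tau(u)\le\delta\le1$. With $\lambda=\delta^{1/(4r)}$ and independent standard Gaussian vectors $\xi^l$, put
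$$Z=\lambda(\xi^1+\dots+\xi^{j-1})+\lambda^{1-j}u(\xi^1,\dots,\xi^{j-1},\cdot).$$
Each coordinate of $Z$ has $L_2$ norm at most $C\lambda$. Shifting the Gaussians gives $Ee^{\langle t,Z\rangle}=Ee^Y$, where
$$Y=\lambda^{1-j}u(\xi^1+\lambda t,\dots,\xi^{j-1}+\lambda t,t).$$

The mean of $Y$ is $u(t,\dots,t)$. By the diagram formula [Peccati and Taqqu (2011)], its $p$th cumulant is a sum over connected contractions of $p$ copies of $u$, with $t$ inserted in the free slots. Only $p\le2s$ contributes. The last slot of each copy is free, and no copy is contracted with itself. Adding the copies one at a time and using (2), we find that each such tensor has $\tau\le\delta^p$. Its coefficient is at most $\delta^{-p/4}$. Therefore $\log Ee^{\langle t,Z\rangle}-u(t,\dots,t)$ has size $C\delta^{3/2}$.

Let $P_0$ have size $\delta_0$, a small constant. Adding independent vectors of the above kind, one for each degree, we obtain a vector whose logarithmic generating function is $P_0-P_1$, where $P_1$ has size $\delta_0/2$. Repeat with $P_1$, and so on, using fresh Gaussians.

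The sum $Z^{(l)}$ of the first $l$ vectors has logarithmic generating function $P_0-P_l$. Its coordinates are polynomials of degree at most $r$, with $L_2$ norm at most $C\sum_{i\ge0}(2^{-i}\delta_0)^{1/(4r)}\le1$. So $Z^{(l)}$ is tame, and Lemma 1 gives
$$-1\le Eg(Z^{(l)})\longrightarrow e^{P_0(\nabla)}g(0).$$
Take $P_0=\pm\delta_0M(t,\dots,t)/\tau(M)$. The limit is then $1\pm\delta_0\langle\nabla^{2s}g,M\rangle/\tau(M)$. □

For the next lemma, let $U\subset[r]$, and let $a$ be a multilinear map of independent standard Gaussian blocks $x=(x^i)_{i\in U}$ with values in a Euclidean space. Let $\Gamma=a^Ta$ be its Gram operator on $H^{\otimes U}$. Write $a_B(x)$ for the tensor obtained by leaving the slots in $B$ free. For $\alpha=(\alpha_i)_{i\in U}$, the operator $\nabla^\alpha$ takes $\alpha_i$ derivatives in block $i$.

LEMMA 3. *Let $p,|\alpha|\le r$. Up to the order of slots, $E\nabla^\alpha(a(x)^{\otimes p})$ is a sum of at most $C$ tensors $E\bigotimes_{l\le p}a_{B_l}(x)$, in which each $i$ belongs to exactly $\alpha_i$ of the sets $B_l$. Moreover,*
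$$\Big\|E\bigotimes_{l\le p}a_{B_l}(x)\Big\|^2\le C\prod_{l\le p}\big(\operatorname{tr}\Gamma\cdot\|\operatorname{tr}_{B_l}\Gamma\|_{\rm op}\big)^{1/2}.\tag{3}$$

PROOF. The first statement is the product rule. With $x'$ an independent copy of $x$, the left side of (3) equals $E\prod_l\langle a_{B_l}(x),a_{B_l}(x')\rangle$. The $l$th factor has second moment
$$\operatorname{tr}[(\operatorname{tr}_{B_l}\Gamma)^2]\le\operatorname{tr}\Gamma\cdot\|\operatorname{tr}_{B_l}\Gamma\|_{\rm op}.$$
Apply Hölder's inequality and (F1). □

5.3. *Approximation by structured subspaces.* Let $J\subset[r]$ be a pair of slots. A $(J,k)$*-space* is a subspace of $H^{\otimes r}$ of the form
$$\sum_{A:\ |A|\le s,\ A\cap J\ne\emptyset}V_A\otimes H^{\otimes A^c},\qquad V_A\subset H^{\otimes A},\quad\dim V_A\le k^{|A\cap J|}.\tag{4}$$

LEMMA 4. *For each pair $J$ and each integer $1\le k\le N$, there is a family of at most $\exp(LkN^s)$ such spaces with the following property. For every dominated pair $(T,g)$, the tensor $T$ is within $Lk^{-1/2}$ of a member of the family.*

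PROOF. Take $J=\{1,2\}$. For the sets $A$ in (4), let $D_A=k^2$ if $A\supset J$ and $|A|<s$, and let $D_A=k$ otherwise. Put $\delta=(C\log N)^{-r/2}$. We first show that $\langle T,u\rangle\le C$ whenever
$$\|u\|\le\sqrt k\quad\text{and}\quad\|u\|_A\le\delta\sqrt{k/D_A}\ \text{ for all these }A.\tag{5}$$

Insert standard Gaussian vectors $x=(x^3,\dots,x^r)$ in $u$, obtaining an $N\times N$ matrix $v=u(x)$. Every division of $[r]$ that separates 1 from 2 has a side of size at most $s$. Hence (5) and repeated use of (F2) give $\|v\|_{\rm op}\le1$ except with probability $N^{-2r}$.

Given $x$, let $x^1,x^2$ be jointly Gaussian, each with the standard law, with cross-covariance $v$. On the exceptional event take them independent. The vector $Z=(x^1,x^2,x)$ is tame. Off the exceptional event,
$$E[T(Z)\mid x]=\langle T(x),v\rangle,\qquad E[g(Z)\mid x]=\sum_{p\le s}\frac1{p!}\big\langle\nabla_1^p\nabla_2^pg(0,0,x),v^{\otimes p}\big\rangle .$$
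These polynomials in $x$, and also $g(0,0,x)$, have $L_2$ norm at most $CN^r$. The exceptional event thus changes the expectations by at most $C$. By Lemma 1,
$$\langle T,u\rangle\le C+\sum_{p\le s}\frac1{p!}E\big\langle\nabla_1^p\nabla_2^pg(0,0,x),v^{\otimes p}\big\rangle .\tag{6}$$

The term $p=0$ equals 1, and the odd terms vanish. For even $p\ge2$, expand $g$ in $x$ and integrate by parts. By Lemma 3, we obtain boundedly many inner products of a derivative tensor of $g$ at 0 with tensors $E\bigotimes_{l\le p}u_{B_l}(x)$. Each $\alpha_i$ is even and $2p+|\alpha|\le2s$, so $|B_l|\le s-p$.

Suppose first that every $|J\cup B_l|<s$. Each factor on the right of (3) is $\|u\|\,\|u\|_{J\cup B_l}\le\delta$. Since $\|g\|\le C$, the inner product is bounded.

Otherwise $p=2$, $B_1=B_2=B$, and $I=J\cup B$ has size $s$. The tensor is then $M=\sum_zu_z\otimes u_z$, where $u_z\in H^{\otimes I}$ are the slices of $u$. Take a proper division of its slots, with row sets $A_1,A_2\subset I$ in the two copies. By (F3), the matrix norm is at most
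$$\min\big(\|u\|_{A_1}\|u\|_{I\setminus A_2},\ \|u\|_{A_2}\|u\|_{I\setminus A_1}\big).$$
This is at most $\delta^2$ unless $A_1,A_2$ both contain $J$ or both miss $J$. After transposing, we may assume that both contain $J$. One of them is a proper subset of $I$, so the minimum is at most $(\delta/\sqrt k)\sqrt k=\delta$. Thus $\tau(M)\le\delta$, and Lemma 2 bounds this term as well. The right side of (6) is therefore at most $C$.

By duality applied to (5), $T=T_0+\sum_AT_A$, where $\|T_0\|\le Ck^{-1/2}$ and $T_A$, viewed as a matrix with rows $A$, has nuclear norm at most $L\sqrt{D_A/k}$. Truncating $T_A$ to rank $D_A$ changes it by at most $Lk^{-1/2}$. Let $V_A$ be the column space after truncation.

Since $\|T_A\|\le L\sqrt k$, it suffices to specify the projection onto $V_A$ within $1/k$ in operator norm. By comparison of volumes, $(Ck)^{D_AN^{|A|}}$ choices are enough. Finally, $D_AN^{|A|}\le kN^s$ because $k\le N$. □

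5.4. *Intersections of structured subspaces.* Let $K\ge1$ and put
$$m=\max(K^{r-1},N^s).$$
An operator $0\preceq\Sigma\preceq{\rm Id}$ on $H^{\otimes U}$ is *flat* if $\|\operatorname{tr}_B\Sigma\|_{\rm op}\le K^{|B|}$ for all $B\subset U$. It is *thin* if $\operatorname{tr}\Sigma\le K^{|U|-1}$.

An operator $0\preceq\Sigma\preceq{\rm Id}$ on $H^{\otimes r}$ has *type* 0 if its trace is at most $Km$. It has *type* $i\in[r]$ if it is a flat operator on the slots other than $i$, tensored with the identity in slot $i$. The operators of each type form a compact convex set.

LEMMA 5. *There are constants $c,\eta>0$ depending only on $r$, and a number $K\in[k,Lk]$, with the following property. Given a $(J,k)$-space $S_J$ for every pair $J$, there are operators $\Sigma_i$ of type $i$, $0\le i\le r$, such that*
$$\sum_{i=0}^r\langle h,\Sigma_ih\rangle\ge c\|h\|^2\quad\text{whenever}\quad\max_J\operatorname{dist}(h,S_J)\le\eta\|h\|.$$

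PROOF. By the minimax theorem it suffices to show the following: for every convex combination $\rho=\sum_lp_lh_lh_l^T$ of such unit tensors, some operator $\Sigma$ of one of the types has $\operatorname{tr}(\Sigma\rho)\ge c$. We may assume that there are at most $N^{2r}+1$ terms.

Introduce an extra slot $H'$ with orthonormal basis $(e_l)$, and put $\omega=\sum_l\sqrt{p_l}\,h_l\otimes e_l$. Then $\|\omega\|=1$ and $\operatorname{tr}(\Sigma\rho)=\langle\omega,\Sigma\omega\rangle$. Also, $\omega$ is within $\eta$ of every $S_J\otimes H'$.

*Step 1.* Suppose that $\|u\|\le1$ and that the projection of $u$ onto $S_J\otimes H'$ has norm at least $\kappa$. We claim that there are a set $I\subset[r]$ meeting $J$ and a projection $P$ on $H^{\otimes I}$ with
$$\|Pu\|^2\ge c\kappa^2,\qquad\operatorname{rank}P\le(C\kappa^{-2}\log N)^rk^{|I\cap J|}.\tag{7}$$

Take $J=\{1,2\}$ and insert Gaussian vectors $x$ in slots $3,\dots,r$. This maps $S_J$ into a space
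$$V_1(x)\otimes H+H\otimes V_2(x)+V_3(x),$$
where $\dim V_1,\dim V_2\le2^rk$ and $\dim V_3\le2^rk^2$. Replace $V_3$ by its projection onto $V_1^\perp\otimes V_2^\perp$, which does not change the sum. The three projections now commute, so their sum dominates the projection onto the sum of the spaces.

Let $\mu_{A,D}(u)$ be the sum of the $D$ largest squared singular values of $u$ with rows $A$. Since $\langle u,w\rangle=E\langle u(x),w(x)\rangle$ for all $w$, the preceding paragraph shows that
$$E\mu_{A,D}(u(x))\ge\kappa^2/3\quad\text{for some nonempty }A\subset J,\text{ with }D=2^rk^{|A|}.\tag{8}$$

We next undo the insertions. For any tensor $w$ on these slots, a slot $i\notin A$ and an integer $\nu\ge1$,
$$E\mu_{A,D}(w(\xi))\le2\mu_{A,\nu D}(w)+2\mu_{A\cup\{i\},\nu D}(w)+\frac{C\log N}{\nu}\|w\|^2.\tag{9}$$
To see this, let $Q$ and $Q'$ project onto the leading $\nu D$ singular directions on the slots $A$ and $(A\cup\{i\})^c$, respectively. They commute. The tensor $w_0=({\rm Id}-Q)({\rm Id}-Q')w$ satisfies
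$$\|w-w_0\|^2\le\|Qw\|^2+\|Q'w\|^2,\qquad\max\big(\|w_0\|_A^2,\|w_0\|_{A\cup\{i\}}^2\big)\le\frac{\|w\|^2}{\nu D}.$$
Also $\mu_{A,D}(w(\xi))\le2\|(w-w_0)(\xi)\|^2+2D\|w_0(\xi)\|_A^2$. Now (9) follows from (F2).

Apply (9) to (8) once for each of the $r-2$ inserted vectors, with $\nu=\lceil C\kappa^{-2}\log N\rceil$. This proves (7).

*Step 2.* We construct growing sets $U\subset[r]$ and flat or thin operators $\Sigma$ on $H^{\otimes U}$ such that $\langle\omega,\Sigma\omega\rangle\ge c_t$ after $t$ stages. Start with $U=\emptyset$, $\Sigma=1$ and $c_0=1$.

If $|U|\le r-2$, choose a pair $J$ outside $U$ and put $u=\Sigma^{1/2}\omega$. Then $\langle u,\omega\rangle\ge c_t$, so Step 1 applies with $\kappa=c_t/2$, provided that $\eta\le c_t/2$. We shall have $c_{t+1}=cc_t^2$, and there are at most $r$ stages. We can therefore fix $\eta$ and $K\le Lk$ so that at every stage $\operatorname{rank}P\le K^{|I\cap J|}$.

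Consider $\Sigma'=\Sigma^{1/2}P\Sigma^{1/2}$ on the slots $U\cup I$. It satisfies $\langle\omega,\Sigma'\omega\rangle=\|Pu\|^2$ and
$$\operatorname{tr}\Sigma'\le\|\operatorname{tr}_{U\setminus I}\Sigma\|_{\rm op}\,K^{|I\cap J|}.$$
Hence $\Sigma'$ is thin if $\Sigma$ is thin, and also if $\Sigma$ is flat and $I\not\subset J$. If $\Sigma$ is flat and $I$ is a single element of $J$, then $\Sigma'=\Sigma\otimes P$ is flat.

It remains to treat a flat $\Sigma$ with $I=J$, say $J=\{1,2\}$. Let $Q_1$ and $Q_2$ be the spectral projections of $\operatorname{tr}_2P$ and $\operatorname{tr}_1P$ for the eigenvalues above $K$. Each has rank at most $K$. With $W=({\rm Id}-Q_1)\otimes({\rm Id}-Q_2)$, the operator $WPW$ is flat, and
$$\|Pu\|\le\|PWu\|+\|Q_1u\|+\|Q_2u\|.$$
So one of the flat operators $\Sigma\otimes WPW$, $\Sigma\otimes Q_1$, $\Sigma\otimes Q_2$ has quadratic form at least $\|Pu\|^2/9$ at $\omega$. We continue with that operator.

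The construction stops with $|U|\ge r-1$. A flat operator with $|U|=r-1$ has the type of the missing slot. In the other cases the trace on $H^{\otimes r}$ is at most $\max(K^r,K^{r-2}N)$. This is at most $Km$: it equals $K^r$ if $N\le K^2$, and otherwise $K^{r-3}\le N^{s-1}$. Such an operator has type 0. □

5.5. *The remaining slot.*

LEMMA 6. *Let $\Sigma$ have type $i\ge1$ and let $(T_0,g_0)$ be dominated. Let $\mathscr D$ be a finite set of dominated pairs with $\|g-g_0\|\le\varepsilon$. If $G\in H^{\otimes r}$ is standard Gaussian, then*
$$E\max_{(T,g)\in\mathscr D}\langle\Sigma^{1/2}T,G\rangle\le C\sqrt m\,(1+\varepsilon\sqrt K).$$

PROOF. Take $i=r$, so that $\Sigma=\Gamma\otimes{\rm Id}$ with $\Gamma$ flat. Let $x=(x^1,\dots,x^{r-1})$ be standard Gaussian and independent of $G$. Put
$$u=m^{-1/2}\Sigma^{1/2}G,\qquad y=u(x)\in H,\qquad a(x)=\Gamma^{1/2}(x^1\otimes\dots\otimes x^{r-1}).$$
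Then $y_l=m^{-1/2}\langle G_l,a(x)\rangle$, where the slices $G_l$ are independent. Since $Ey_l^2=\operatorname{tr}\Gamma/m\le1$, the vector $Z=(x,y)$ is tame. Also $E_xT(Z)=\langle T,u\rangle$. Lemma 1 gives
$$E_G\max_{\mathscr D}\langle T,u\rangle\le1+E_G\max_{\mathscr D}E_xg(Z).\tag{10}$$

If $s=1$, then $g-1$ is a sum of quadratic forms, one in each block. Lemma 2 gives $E_xg(Z)\le1+C\|u\|_{\{r\}}^2$. The standard bound for the norm of a Gaussian matrix gives $E\|u\|_{\{r\}}^2\le C(N+\operatorname{tr}\Gamma)/m\le C$, and the result follows.

Let $s\ge2$. Given $x$, the coordinates of $y$ are independent and centered, so $Eg_0(Z)=1$. Let $M(G)$ be the vector of $x$-expectations of the nonconstant multi-affine monomials in $Z$ that have degree at most $2s$ and are even in each block. The right side of (10) is at most $2+\varepsilon E\|M(G)\|$.

Monomials not involving $y$ contribute zero. For a monomial $w(x)$ and distinct $l_1,\dots,l_p$,
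$$E_G\big(E_x\,w(x)y_{l_1}\cdots y_{l_p}\big)^2=m^{-p}\big\|E\,w(x)a(x)^{\otimes p}\big\|^2.$$
By integration by parts, the sum of the squared norms on the right over all $w$ with block degrees $\alpha$ is at most $\|E\nabla^\alpha(a^{\otimes p})\|^2$. In (3), flatness bounds the $l$th factor by $K^{(r-1+|B_l|)/2}$, and $\sum_l|B_l|\le2s-p$. Thus
$$E\|M(G)\|^2\le C\sum_{p=2}^{2s}K^s\Big(\frac{NK^{(r-2)/2}}m\Big)^p.$$

Since $m\ge NK^{(r-1)(1-1/s)}$, the ratio in parentheses is at most $K^{-\zeta}$, where $\zeta=r/2-(r-1)/s$. Now $2\zeta$ equals $2s-4+2/s$ if $r=2s$, and $2s-3$ if $r=2s+1$. Both are at least $s-1$ for $s\ge2$. Hence $E\|M(G)\|^2\le CK$. □

5.6. *Proofs of the theorems.*

PROOF OF THEOREM 2. We first associate dominated pairs with $F\in\mathscr P_r(N)$. Fix $j\in[r]$ and $x^1,\dots,x^j\in[-1,1]^N$. The polynomial
$$t\mapsto F\big((t_1x^1+\dots+t_jx^j)/r\big)$$
is nonnegative on $[-1,1]^j$. Its coefficient of $t_1\cdots t_j$ is $r^{-j}\nabla^jF(0)(x^1,\dots,x^j)$. Let $\bar g(x)$ be its average over the grid $\{l/r:|l|\le r\}^j$. By interpolation on this grid,
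$$|\nabla^jF(0)(x^1,\dots,x^j)|\le C_0\,\bar g(x).$$

The polynomial $\bar g$ is multi-affine and even in each block, so its degree is at most $2s$. Therefore
$$T_F^j=C_0^{-1}\Lambda^{-r}\,\nabla^jF(0)\otimes e_1^{\otimes(r-j)},\qquad g_F^j(x)=\bar g(x/\Lambda)$$
is a dominated pair. For $F,F'\in\mathscr P_r(N)$,
$$\|g_F^j-g_{F'}^j\|\le\|F-F'\|,\qquad L^{-1}\|F-F'\|\le\max_j\|T_F^j-T_{F'}^j\|\le C\|F-F'\|.\tag{11}$$
The first inequality holds because, under random signs, the argument of $F$ has independent centered coordinates of variance at most 1.

Let $\varepsilon\le2e^r$, and let $\mathscr E\subset\mathscr P_r(N)$ be an $\varepsilon/2$-separated set within distance $\varepsilon$ of some $F_0\in\mathscr P_r(N)$. Put $k=\lceil L_1/\varepsilon^2\rceil$, where $L_1=(C\log N)^C$ is sufficiently large. We claim that
$$\log|\mathscr E|\le L(kN^s+k^r).\tag{12}$$
If $k>N$, this follows by comparing volumes. Assume $k\le N$.

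Classify $F\in\mathscr E$ by the spaces that Lemma 4 assigns to $T_F^j$, for all $j$ and $J$. There are at most $\exp(LkN^s)$ classes. Fix a class $\mathscr E'$, and let $\Sigma_{j,i}$ be the operators that Lemma 5 provides for its spaces.

For distinct $F,F'\in\mathscr E'$, some $h=T_F^j-T_{F'}^j$ has norm at least $\varepsilon/L$, by (11). It lies within $Lk^{-1/2}$ of each of the corresponding spaces, and this is at most $\eta\|h\|$ by the choice of $L_1$. Let $G_{j,i}$ be independent standard Gaussian tensors. By Lemma 5, the process
$$F\mapsto\sum_{j,i}\big\langle\Sigma_{j,i}^{1/2}(T_F^j-T_{F_0}^j),G_{j,i}\big\rangle,\qquad F\in\mathscr E',$$
has increments with standard deviation at least $\varepsilon/L$. Sudakov's inequality [Vershynin (2018), Theorem 7.4.1] shows that its expected maximum is at least $(\varepsilon/L)\sqrt{\log|\mathscr E'|}$.

On the other hand, a term with $i=0$ contributes at most $C\varepsilon(\operatorname{tr}\Sigma_{j,0})^{1/2}\le C\varepsilon\sqrt{Km}$. Lemma 6 gives the same bound for $i\ge1$, because $\varepsilon\sqrt K\ge1$. Thus $\log|\mathscr E'|\le LKm$, which proves (12).

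By (12), a ball of radius $\varepsilon$ in $\mathscr P_r(N)$ is covered by $\exp\{L(N^s\varepsilon^{-2}+\varepsilon^{-2r})\}$ balls of radius $\varepsilon/2$. The diameter is at most $2e^r$. Summing over dyadic radii gives the upper bound.

For the lower bound we use two families, each indexed by a vector $\sigma$ of $M$ signs.

*Squares.* Let $1\le k\le N/2$. Call $k$ of the variables $w_1,\dots,w_k$, and let $y$ consist of $\lceil N/2\rceil$ others. Write $y_S=\prod_{l\in S}y_l$ and $M_1=\binom{\lceil N/2\rceil}{s}$. On $\{-1,1\}^N$ put
$$F_\sigma=\frac1{2k}\sum_{i\le k}(w_i+q_i)^2,\qquad q_i=M_1^{-1/2}\sum_{|S|=s}\sigma_{iS}\,y_S .$$
Here $M=kM_1$ and $F_\sigma\in\mathscr P_r(N)$. For fixed $y$ and random $\sigma$, the variables $q_i^2-1$ are independent and centered, with variance at most 2. Hence $E_\sigma\|F_\sigma-1\|^2\le3/(2k)$.

*Bounded polynomials.* Let $r\le k\le N$ and $M=\binom kr$. As in the classical Kahane–Salem–Zygmund construction, put
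$$F_\sigma=1+\frac1{2\sqrt{kM}}\sum_{S\subset[k],\,|S|=r}\sigma_S\,y_S.$$
By Hoeffding's inequality, $F_\sigma$ takes a negative value with probability at most $2^{k+1}e^{-2k}<1/2$.

In each family, at least half of the sign vectors give $F_\sigma\in\mathscr P_r(N)$ with $\|F_\sigma-1\|^2\le3/k$. A Hamming ball of radius $M/8$ has at most $2^Me^{-M/4}$ points. So there are at least $e^{M/4}/2$ such sign vectors at mutual Hamming distance above $M/8$. Comparing the coefficients of $w_iy_S$, or of $y_S$, gives
$$\frac1{8k}\le\|F_\sigma-F_{\sigma'}\|^2\le\frac{12}k\tag{13}$$
for distinct members. Taking $k=\lfloor1/(40\varepsilon^2)\rfloor$ in both families completes the proof of Theorem 2. □

PROOF OF THEOREM 1. Put $\beta=2b^2$ and $N=bd$. For a function $h$ of interaction order $r$, define
$$F_h(y)=\int h(x)\prod_{i\le d}\Big(1+\beta^{-1}\sum_{l\le b}y_{il}\varphi_l(x_i)\Big)dx .$$
This is multi-affine of degree at most $r$. Its coefficients of degree $j$ are those of $\Pi_bh$ multiplied by $\beta^{-j}$. The product is nonnegative on $[-1,1]^N$ and has mean 1 under random signs. Hence $F_f\in\mathscr P_r(N)$ when $f$ is a density, and $E|F_h|\le\|h\|_1$. With (F1) we obtain
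$$\|\Pi_bh\|_2\le\beta^r\|F_h\|\le(e\beta)^r\|h\|_1.\tag{14}$$

It suffices to prove (1) separately for each of the three terms in $\psi_r$. For the first, take $\hat f=1$ and use (14). For the second, estimate the coefficients of $\Pi_bf$ by sample means. There are at most $C(bd)^r$ of them, each with variance at most $(2b)^{2r}/n$.

For the third, let $\varepsilon^2=(d^s/n)^{1/2}+n^{-1/(r+1)}$, which we may assume is at most 1. By Theorem 2 and (14), the possible projections $\Pi_bf$ have a $2\beta^r\varepsilon$-net $\{f_1,\dots,f_Q\}\subset\mathscr L_r$ with
$$\log(2Q)\le(Cb\log d)^Cn\varepsilon^2.$$
Following Yatracos (1985), put $w_{ij}=\operatorname{sign}(f_i-f_j)$. Choose $\hat f$ in the net to minimize
$$\max_{i,j}\Big|\int\hat fw_{ij}-\frac1n\sum_{l\le n}w_{ij}(X_l)\Big|.$$

Let $\Delta$ be this maximum with $f$ in place of $\hat f$. Hoeffding's inequality gives $E\Delta^2\le C\log(2Q)/n$. Let $f_*$ be the net point nearest to $\Pi_bf$. Testing against $\operatorname{sign}(\hat f-f_*)$ gives
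$$\|\hat f-f_*\|_1\le2(\|f_*-f\|_1+\Delta).$$
Also $\|f_*-f\|_2\le2\beta^r\varepsilon+\|f-\Pi_bf\|_2$. Applying (14) to $\hat f-f_*\in\mathscr L_r$ yields (1).

We may project $\hat f$ in $L_2$ onto the set of densities, or onto those bounded below by $1/2$ when $f\ge1/2$. This does not increase the error. In the latter case $D(f\|\hat f)\le2\|f-\hat f\|_2^2$.

For the lower bound, let $\chi=\varphi_1/\|\varphi_1\|_\infty$ and take either family in (13) with $N=d$. For $0<\rho\le1/2$ set
$$f_\sigma(x)=1-\rho+\rho F_\sigma(\chi(x_1),\dots,\chi(x_d)),$$
where $F_\sigma$ is written in multi-affine form. These densities lie in $\mathscr F_r$ and are at least $1/2$. By (13) and (14), distinct members satisfy
$$D(f_\sigma\|f_{\sigma'})\le24\rho^2/k,\qquad\|f_\sigma-f_{\sigma'}\|_1^2\ge c_{r,b}\,\rho^2/k.$$

Take $\rho^2=c\min(1,kM/n)$. When $M$ exceeds a constant, Fano's inequality bounds the minimax squared $L_1$ risk below by
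$$c_{r,b}\min(1/k,\ M/n).$$
For bounded $M$, the same bound follows by testing $1$ against $1+cn^{-1/2}\chi(x_1)$.

Optimizing over $k$, the two families give lower bounds of the orders
$$\min\{1,\ (d^s/n)^{1/2},\ d^{s+1}/n\}\qquad\text{and}\qquad\min\{n^{-1/(r+1)},\ d^r/n\}.$$
If $n\le d^{s+2}$, the term $d^{s+1}/n$ is redundant, and the sum of the two is at least $\psi_r$. If $d^{s+2}<n\le d^{r+1}$, then $(d^s/n)^{1/2}\le1/d\le n^{-1/(r+1)}$, so the second is at least $\psi_r/2$. If $n>d^{r+1}$, the second equals $d^r/n\ge\psi_r$.

The lower bounds for the other losses follow from $\|\cdot\|_1\le\|\cdot\|_2$ and Pinsker's inequality. This completes the proof of Theorem 1. □

PROOF OF THEOREM 3. From the first $\lfloor n/2\rfloor$ observations, compute the estimators $\hat f_{r,b}$ of Theorem 1 for $2\le r\le d/2$ and $b\ge1$, each projected onto the densities bounded below by $1/2$. Give them weights $\pi_{r,b}$ proportional to $(rb)^{-2}$.

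Conditionally on these observations, the estimators are constant strategies. Apply Theorem 1 of Yang (2000) to the remaining observations. It gives an estimator with
$$ED(f\|\hat f)\le\inf_{r,b}\Big(\frac2n\log\frac1{\pi_{r,b}}+ED(f\|\hat f_{r,b})\Big).$$
Take $b=\lceil\gamma^{-1}\log n\rceil$ and use (1), together with $\psi_r(n,d)\ge1/n$ and $\psi_r(\lfloor n/2\rfloor,d)\le3\psi_r(n,d)$. This gives the upper bound.

The class contains $\{f\in\mathscr F_r:f\ge1/2\}$ with $b=1$, so the lower bound follows from Theorem 1. □
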